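# A Criterion for Recovering Vertex Orderings in Order-Invariant Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A growing network is often observed only once, without timestamps. For which growth models does this snapshot approximately determine the order in which the nodes arrived? We answer this question for every order-invariant model, that is, every model in which the feasible histories of a snapshot are equally likely and are the linear extensions of a partial order. Let $L$ be the expected number of childless nodes in excess of one, summed over the $n$ time steps. The minimax Kendall $\tau$ risk of randomized estimators lies between $L/4$ and $n\sqrt L$, and both bounds are attained up to constants. Thus the order can be recovered with $o(n^2)$ inversions if and only if $L=o(n^2)$. For the same models, we determine when random guessing is asymptotically optimal and when the oldest nodes can be ordered. A version of the criterion holds for all models within $o(n)$ relative entropy of order invariance. The main tool is a variance inequality for uniform linear extensions of arbitrary finite posets, which proves a conjecture of Aires and Kahn.**

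## I. Introduction

Citation networks, social networks and protein interaction networks are built up one node at a time, but the record of this growth is often lost. How much of it can be reconstructed from the final graph depends on the rule by which the network grew.

Magner, Grama, Sreedharan and Szpankowski [1] posed this as a minimax problem for general random graph models. When isomorphic graphs of positive probability are equally likely, they bounded the probability of exact recovery in terms of the number of feasible histories. They also stated that the Kendall $\tau$ risk is of the largest possible order, $n^2$, for Erdős-Rényi and preferential attachment graphs. These results are all negative, and they leave open which models do permit approximate recovery.

In this work we give a necessary and sufficient condition. We keep the equiprobability hypothesis of [1] and add one more: the feasible histories are exactly those that respect a set of precedence constraints. We assume nothing else about the attachment rule, the degrees or the cycles of the graph.

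The simplest obstruction noted in [1] is that a preferential attachment graph has linearly many childless nodes, which can be permuted. We show that, within our class, *a positive time-averaged fraction of childless nodes is the only obstruction*. The difficulty is to exclude collective uncertainty: every node might be pinned by its neighbors while large parts of the graph slide past one another in time. We exclude this by proving that the variance of a node's arrival time is at most $n/4$ times the expected number of other positions to which that node alone could be moved.

We turn to related work. Partial order recovery for preferential attachment was studied in [2], and structural entropy in [3]. Young et al. [4] gave numerical evidence of a recoverability transition in a parametric family. Crane and Xu [5] developed inference for trees with equally likely histories. Error rates for arrival times in particular random trees were obtained in [6], [7]. The term "order-invariant" comes from Brightwell and Luczak [8], who studied this symmetry for growing partial orders, including those of Rideout and Sorkin [9].

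The closest mathematical work is that of Aires and Kahn [10] on random linear extensions. Our lower bounds in terms of windows and width (Lemma 1) are essentially theirs. The variance upper bound is their Conjecture 3.1, of which we know no earlier proof. Correlation inequalities for linear extensions are also used in Aires's proof of the Kahn-Saks conjecture [11], and Virtanen [12] couples prefixes of linear extensions by inclusion for a different purpose. Our use of a coupling with a single discrepancy follows an idea of Pemantle and Peres [13], and our martingale estimate is in the spirit of Aldous [14].

## II. Main results

### A. Formulation of the problem

Let $G\sim\mathcal G_n$ be a random graph on $[n]$, $n\ge2$, with nodes labeled by arrival time. It may be directed and may have multiple edges. As in [1], an adversary sees $G$, chooses a permutation $\pi$, and reveals the snapshot $G'=\pi(G)$. We must estimate $\sigma=\pi^{-1}$, which gives the arrival time $\sigma(v)$ of each node $v$ of $G'$.

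The Kendall distance $\tau(s,s')$ is the number of pairs of nodes that $s$ and $s'$ order differently. For a distortion measure $d$, let $R_*(d)$ be the minimum over estimators of the maximum over adversaries of the expected distortion, and put $R_*=R_*(\tau)$. Unlike [1], we allow estimators to use private randomness. Section III-C shows that this does not affect the criterion for $R_*=o(n^2)$.

The feasible set $\Gamma(G')$ consists of the permutations $s$ for which $s(G')$ has positive probability. Define the *forced order* $P=P(G')$ on the nodes by

$$u\prec v\iff s(u)<s(v)\ \text{ for all } s\in\Gamma(G').$$

A *linear extension* of $P$ is an order-preserving bijection from $P$ to $[n]$, and $e(P)$ denotes their number. Every feasible permutation is a linear extension of $P$.

**Definition 1.** *A model is* order-invariant *if (i) isomorphic graphs of positive probability are equiprobable, and (ii) for every possible snapshot, all linear extensions of the forced order are feasible.*

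The model $G(n,p)$ with $0<p<1$ is order-invariant, and its forced order has no relations. A much larger family consists of directed models in which edges point from newer to older nodes, and all relabelings that preserve this property have equal probability. We call these models *causal*. Their forced order is ancestry: $u\prec v$ when there is a directed path from $v$ to $u$. Every finite poset arises in this way, by labeling it with a uniform linear extension.

A *leaf at time $t$* is a maximal element of the forced order restricted to the $t$ oldest nodes. In a causal model it is a node that has not yet received an edge. Let $\ell_t$ be the number of leaves at time $t$, and set

$$L=\sum_{t=1}^n(\mathbb E\ell_t-1),\qquad \lambda=\frac{L}{\binom n2},\qquad \rho=\frac{2R_*}{\binom n2}.$$

Thus $\lambda\in[0,1]$ is a time-averaged fraction of leaves, and $\rho\in[0,1]$ is the optimal risk divided by the risk of a random guess. Finally, let $w$ be the *width* of $P$, the size of its largest antichain.

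### B. General bounds on the risk

The *sampling estimator* outputs a uniform linear extension of $P$. Given $P$, it runs in expected time $O(n^3\log n)$ [15]. In a causal model it needs no knowledge of the growth rule.

**Theorem 1** (Recovery criterion)**.** *Every order-invariant model satisfies*

$$\frac L4\le R_*\le n\sqrt L,\tag{1}$$

*where the sampling estimator achieves the upper bound, and*

$$\frac{1-\lambda}{24}\le 1-\rho\le 3(1-\lambda).\tag{2}$$

*For any sequence of such models with $n\to\infty$,*

$$\begin{aligned}\rho\to0&\iff\lambda\to0\iff \mathbb Ew/n\to0,\\ \rho\to1&\iff\lambda\to1\iff \mathbb Ew/n\to1.\end{aligned}\tag{3}$$

In a causal model, therefore, the expected number of nodes of in-degree zero, followed over time, decides whether almost all, some, or almost none of the history can be recovered.

Theorem 1 rests on a statement about single nodes. For a linear extension $\sigma$ of a poset, put

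$$\sigma^-(v)=\max_{u\prec v}\sigma(u),\qquad \sigma^+(v)=\min_{u\succ v}\sigma(u),$$

with the values $0$ and $n+1$, respectively, if there is no such $u$. The *window* of $v$ consists of the $W_v=\sigma^+(v)-\sigma^-(v)-1$ integers strictly between them. These are the positions at which $v$ can be reinserted while the other nodes keep their relative order.

**Theorem 2** (Variance of an arrival time)**.** *Let $\sigma$ be a uniform linear extension of any poset with $n$ elements. For every element $v$,*

$$\frac{\mathbb EW_v^2-1}{12}\le\operatorname{Var}\sigma(v)\le\frac n4\,(\mathbb EW_v-1).\tag{4}$$

The left side is the mean squared error of an oracle that is told the relative order of all other nodes. Hence $v$ can be dated to within $o(n)$ from the poset alone exactly when the oracle can do so.

To compare with [10], let $F$ be a uniform order-preserving map from the poset to $[0,1]$, and put $\mathrm{Win}(v)=(\mathbb EW_v+1)/(n+1)$. Conjecture 3.1 of [10] asserts that $\mathrm{Win}(v)>\varepsilon\operatorname{Var}F(v)$ for a universal $\varepsilon>0$. We can realize $F(v)$ as the $\sigma(v)$th smallest of $n$ independent uniform variables, which gives

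$$\operatorname{Var}F(v)=\frac{\operatorname{Var}\sigma(v)}{(n+1)(n+2)}+\frac{\mathbb EF(v)\,(1-\mathbb EF(v))}{n+2}\le\frac{\mathbb EW_v}{4(n+2)}.$$

So the conjecture holds with $\varepsilon=4$. The middle of a long chain shows that no $\varepsilon>8$ works.

The authors of [1] also asked for distortion measures that emphasize the oldest nodes. Write $I_t(s)=\{v:s(v)\le t\}$ and $I_t=I_t(\sigma)$. We use the truncated footrule distance

$$d_k(s,s')=\sum_{t=1}^k|I_t(s)\triangle I_t(s')|=\sum_v\big|\min\{s(v),k+1\}-\min\{s'(v),k+1\}\big|,$$

which is at most $k(k+1)$. Let $w_k$ be the width of the forced order on $I_k$.

**Theorem 3** (The oldest nodes)**.** *In every order-invariant model and for every $k\le n$, the sampling estimator $\hat\sigma$ satisfies*

$$\mathbb E|I_k\setminus I_k(\hat\sigma)|\le\sqrt{k\,\mathbb Ew_k}.\tag{5}$$

*Moreover,*

$$\tfrac14\,\mathbb E[w_k(w_k-1)]\le R_*(d_k)\le2k^{3/2}\sqrt{\mathbb Ew_k}.\tag{6}$$

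Call $(G_n)_{n\ge1}$ a *causal process* if each $G_n$ is causal and $G_k$ is the subgraph of $G_n$ induced by $[k]$. Then $w_k$ depends only on $G_k$, so these bounds do not involve $n$. Consequently, the first $k$ arrivals can be ordered with distortion $o(k^2)$ from an arbitrarily late snapshot if and only if this was possible at time $k$.

### C. Applications to particular models

For $G(n,p)$ we have $\lambda=\rho=1$. Next consider affine preferential attachment with an integer $m\ge1$ and a real $a>0$. Node 1 carries $m$ loops. Each later node sends $m$ edges to older nodes, one after another. An edge goes to $v$ with probability proportional to $a$ plus the number of non-loop edges that $v$ has received so far. The snapshot is undirected. The case $a=m$ is a version of linear preferential attachment.

**Corollary 1.** *For arbitrary $m=m(n)$ and $a=a(n)$, this model is order-invariant, and*

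$$\lambda=\frac1{1+\kappa}+o(1),\qquad \kappa=\frac{ma}{m+a}.$$

*Hence $\rho\to0$ if and only if $\min\{m,a\}\to\infty$, and $\rho\to1$ if and only if $a\to0$.*

The next consequence does not depend on any attachment rule. The *height* of a poset is the size of its largest chain.

**Corollary 2.** *If the ancestry order of a causal process has expected height $O(\log n)$, then $\limsup_n R_*/n^2>0$.*

Both bounds in (1) are attained, up to constants, at every scale of $L$ between $n$ and $n^2$.

**Proposition 1.** *Let $w\ge2$ divide $n$. The causal models given by the following posets both have $L=\Theta(nw)$.*

*(a) For $n/w$ antichains of size $w$, each entirely below the next, $R_*=L/2$.*

*(b) For $w$ mutually incomparable chains of size $n/w$, $R_*=\Theta(n\sqrt L)$.*

### D. Connection to the entropy of the history

The bounds in [1] are in terms of $\mathbb E\log|\Gamma(G)|$. The leading term of this quantity does not decide approximate recovery. In Proposition 1(b), take chains of size about $\log n$. Then $\log|\Gamma(G)|\sim n\log n$, just as for $G(n,p)$, and yet $R_*=o(n^2)$.

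Entropy does control how far Definition 1 can be relaxed. For an arbitrary model, with $\pi$ uniform and independent of $G$, define the *defect*

$$D=\mathbb E\log e(P)-H(\sigma\mid G'),$$

using natural logarithms. This is the expected relative entropy of the posterior of $\sigma$ with respect to the uniform law on linear extensions. It vanishes exactly for order-invariant models. Let $r(P)=\min_s\mathbb E\tau(\tilde\sigma,s)$, where $\tilde\sigma$ is a uniform linear extension of $P$.

**Theorem 4** (Stability)**.** *Every random graph model satisfies*

$$|R_*-\mathbb E\,r(P)|\le\sqrt{2n^3D/3}.\tag{7}$$

*If $D=o(n)$, then $\rho\to0$ if and only if $\mathbb Ew/n\to0$, and $\rho\to1$ if and only if $\mathbb Ew/n\to1$.*

The hypothesis $D=o(n)$ cannot be weakened to $D=O(n)$. Let $G$ be the fixed graph formed by two directed paths, one through the first $n/2$ nodes in order and one through the rest. There are two feasible histories, according to which path came first. Here $w=2$ and $D\le n\log2$, but $R_*=n^2/8$. This example also shows that condition (ii) cannot be dropped from Theorem 1.

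## III. Proofs

### A. Preliminaries

An estimator can begin by renaming the nodes uniformly at random. This turns any adversary into the one that chooses $\pi$ uniformly and independently of $G$. Our distortion measures are invariant under renaming, so the minimax risk equals the Bayes risk against that adversary. The posterior probability of $s$ is then proportional to the probability of the graph $s(G')$.

In an order-invariant model the posterior is therefore uniform on the linear extensions of $P$, and $R_*=\mathbb E\,r(P)$. It suffices to prove the inequalities of Theorems 1 and 3 for a fixed poset and then average, using Jensen's inequality. Accordingly, through Section III-D, $P$ is fixed, $\sigma$ is a uniform linear extension, and $L,\lambda,\rho$ refer to $P$.

We use four known results.

1. *Fishburn's inequality* [16]; see [17, Theorem 1.1]. If $u,z$ are distinct minimal elements of a poset $S$, then, with $e(\emptyset)=1$,
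$$e(S-u)\,e(S-z)\le e(S)\,e(S-u-z).\tag{8}$$
2. *Edelman, Hibi and Stanley* [18]; see [10, Theorem 5.6]. For every antichain $A$, we have $\sum_{v\in A}e(P-v)\le e(P)$.
3. *Stanley* [19]. The distribution of $\sigma(v)$ is log-concave on an interval of integers, and hence unimodal.
4. *Diaconis and Graham* [20]. For all permutations $s,s'$,
$$\tau(s,s')\le d_n(s,s')=\sum_v|s(v)-s'(v)|\le2\tau(s,s').\tag{9}$$

We will often condition on the relative order of all nodes other than $v$. This determines $\sigma^\pm(v)$ and leaves $\sigma(v)$ uniform on its window. In particular,

$$\mathbb E[\sigma(v)-\sigma^-(v)]=\mathbb E[\sigma^+(v)-\sigma(v)]=\tfrac12(\mathbb EW_v+1).\tag{10}$$

**Lemma 1.** *The following hold.*

*(a) $\sum_v(\mathbb EW_v-1)=2L$.*

*(b) $\mathbb E|\sigma(v)-x|\ge(\mathbb EW_v-1)/4$ for every real $x$.*

*(c) $w(w-1)/2\le L\le n(w-1)$.*

*Proof.* Node $v$ is a leaf at time $t$ exactly when $\sigma(v)\le t<\sigma^+(v)$. Thus $\sum_t\ell_t=\sum_v(\sigma^+(v)-\sigma(v))$, and (10) gives (a).

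A uniform variable on $W$ consecutive integers has mean distance at least $\lfloor W^2/4\rfloor/W\ge(W-1)/4$ from any point. This gives (b).

The leaves at any time form an antichain, which gives the upper bound in (c). For the lower bound, each linear extension of $P-v$ comes from exactly $W_v$ linear extensions of $P$, so $\mathbb E[1/W_v]=e(P-v)/e(P)$. For an antichain $A$ of size $w$, result 2 gives $\sum_{v\in A}\mathbb E[1/W_v]\le1$. By Cauchy-Schwarz, $\sum_{v\in A}\mathbb EW_v\ge w^2$. Now apply (a). □

### B. Proof of Theorem 2

The lower bound is the expected conditional variance of $\sigma(v)$ given the order of the other nodes. For the upper bound, we first show that prescribing the first arrival perturbs every later prefix by at most one exchange.

**Lemma 2** (Interlacing)**.** *Let $Q$ be a poset with $N$ elements, and let $y$ be minimal in $Q$. A uniform linear extension $\sigma$ of $Q$ can be coupled with a uniform linear extension $\sigma'$ conditioned on $\sigma'(y)=1$ so that their prefixes satisfy*

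$$I_{t-1}\subset I'_t\qquad(1\le t\le N).\tag{11}$$

*In this coupling, every $v$ satisfies*

$$\sigma^-(v)+1\le\sigma'(v)\le\sigma(v)+1.\tag{12}$$

*Proof.* The prefixes of a uniform linear extension are down-sets and form a Markov chain. From $I$, the chain adds a minimal element $u$ of $Q\setminus I$ with probability

$$p_I(u)=\frac{e((Q\setminus I)-u)}{e(Q\setminus I)}.$$

Put $p_I(u)=0$ for all other $u$. If $z$ is minimal in $Q\setminus I$, then (8) gives

$$p_I(u)\le p_{I\cup\{z\}}(u)\qquad(u\ne z).\tag{13}$$

Start from $I_0=\emptyset$ and $I'_1=\{y\}$. Suppose that $t<N$ and $I'_t=I_{t-1}\cup\{z\}$. Both sets are down-sets, so $z$ is minimal in $Q\setminus I_{t-1}$. Draw $u$ from $p_{I'_t}$ and set $I'_{t+1}=I'_t\cup\{u\}$. Then set

$$I_t=\begin{cases}I_{t-1}\cup\{u\}&\text{with probability }p_{I_{t-1}}(u)/p_{I'_t}(u),\\ I_{t-1}\cup\{z\}&\text{otherwise.}\end{cases}$$

The ratio is at most one by (13). Given the past of both chains, each $u\ne z$ is added to $I_{t-1}$ with probability $p_{I_{t-1}}(u)$. The remaining probability, which goes to $z$, must be $p_{I_{t-1}}(z)$. Both chains therefore have the correct transitions, and $I_t\subset I'_{t+1}$ in either case. Setting $I_N=Q$ completes the construction and proves (11).

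The upper bound in (12) follows from $v\in I_{\sigma(v)}\subset I'_{\sigma(v)+1}$, and is trivial if $\sigma(v)=N$. For the lower bound, let $t=\sigma'(v)$. Either $v\in I_{t-1}$, or $v$ is the unique element of $I'_t\setminus I_{t-1}$. In both cases all predecessors of $v$ lie in $I_{t-1}$, so $\sigma^-(v)\le t-1$. □

Return to $P$. Let $\mathcal F_j$ record the first $j$ arrivals, and put

$$M_j=\mathbb E[\sigma(v)\mid\mathcal F_j],\qquad b_j=\mathbb E\big[\#\{i>j:\sigma^-(v)<i<\sigma(v)\}\,\big|\,\mathcal F_j\big].$$

We claim that

$$-b_j\le M_{j+1}-M_j\le1.\tag{14}$$

If $v\in I_j$, the increment is zero. Otherwise, the remaining arrivals form a uniform linear extension of $Q=P\setminus I_j$. Apply Lemma 2 with $y$ equal to any possible next arrival. Taking expectations in (12) and adding $j$ gives

$$\mathbb E[\max\{\sigma^-(v),j\}\mid\mathcal F_j]+1\le M_{j+1}\le M_j+1.$$

The left side equals $M_j-b_j$, which proves (14).

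A mean-zero variable $X\in[-b,1]$ satisfies $\mathbb EX^2\le b$, because $\mathbb E[(1-X)(X+b)]\ge0$. Martingale increments are orthogonal, and each integer $i$ is counted in $b_j$ for the $i$ values $j=0,\dots,i-1$. Hence

$$\operatorname{Var}\sigma(v)\le\sum_{j=0}^{n-1}\mathbb Eb_j=\mathbb E\sum_{\sigma^-(v)<i<\sigma(v)}i.\tag{15}$$

The same argument for the reversed poset gives

$$\operatorname{Var}\sigma(v)\le\mathbb E\sum_{\sigma(v)<i<\sigma^+(v)}(n+1-i).\tag{16}$$

Now condition on the order of the other nodes. Write $W=W_v$, $A=\sigma^-(v)$ and $B=n+1-\sigma^+(v)$, so that $A+B+W=n$. The last sum in (15) has conditional mean

$$\sum_{i=1}^{W-1}(A+i)\frac{W-i}{W}=\frac{A(W-1)}2+\frac{W^2-1}6.$$

The sum in (16) has the same conditional mean with $B$ in place of $A$. The average of the two is

$$\frac{(W-1)(3n+2-W)}{12}\le\frac{n(W-1)}4,$$

since either $W=1$ or $W\ge2$. Taking expectations proves (4). □

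### C. Proof of Theorem 1

*a) The bounds in (1):* For any permutation $s$, (9) and Lemma 1(a),(b) give

$$2\,\mathbb E\tau(\sigma,s)\ge\sum_v\mathbb E|\sigma(v)-s(v)|\ge L/2.$$

Conversely, Theorem 2 and Lemma 1(a) give $\sum_v\operatorname{Var}\sigma(v)\le nL/2$. The sampling estimator $\hat\sigma$ is an independent copy of $\sigma$, so

$$\mathbb E\tau(\sigma,\hat\sigma)\le\sum_v\sqrt{2\operatorname{Var}\sigma(v)}\le\Big(2n\sum_v\operatorname{Var}\sigma(v)\Big)^{1/2}\le n\sqrt L.$$

Randomization is not essential here. Sorting the nodes by $\mathbb E\sigma(v)$, with any rule for ties, minimizes $\sum_v|s(v)-\mathbb E\sigma(v)|$ over permutations $s$. Its Kendall distortion is therefore at most $2\sum_v|\sigma(v)-\mathbb E\sigma(v)|$. This quantity does not depend on the names chosen by the adversary, and its mean is at most $n\sqrt{2L}$.

*b) The upper bound in (2):* Put $p_{uv}=\mathbb P[\sigma(u)<\sigma(v)]$ and $\epsilon_v=n-\mathbb EW_v$. By Lemma 1(a), the average of the $\epsilon_v$ is $(n-1)(1-\lambda)$.

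Condition on the order of the nodes other than $u$, and let $J$ be the rank of $v$ among them. Then $u$ precedes $v$ exactly when $\sigma(u)\le J$. The conditional law of $\sigma(u)$ is at total variation distance $1-W_u/n$ from the uniform law on $[n]$. Hence $|np_{uv}-\mathbb EJ|\le\epsilon_u$. Since $\mathbb EJ=\mathbb E\sigma(v)-p_{uv}$, this reads

$$|(n+1)p_{uv}-\mathbb E\sigma(v)|\le\epsilon_u.$$

The midpoint of the window of $v$ is within $(n-W_v)/2$ of $(n+1)/2$, so $|\mathbb E\sigma(v)-(n+1)/2|\le\epsilon_v/2$. Therefore

$$\big|p_{uv}-\tfrac12\big|\le\frac{\epsilon_u+\epsilon_v/2}{n+1}.$$

Any estimator errs on the pair $\{u,v\}$ with probability at least $\frac12-|p_{uv}-\frac12|$. Averaging over ordered pairs gives $1-\rho\le3(1-\lambda)$.

*c) The lower bound in (2):* Put $\mu_v=(2\mathbb E\sigma(v)-n-1)/n$ and $B=\{v:\mu_v>0\}$. Note that $\sum_v\mu_v=0$. Consider the estimator that puts $B$ last and orders both $B$ and its complement at random. Its gain over a random guess is

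$$\sum_{v\in B}\sum_{u\notin B}\big(p_{uv}-\tfrac12\big)=\sum_{v\in B}\sum_{u\ne v}\big(p_{uv}-\tfrac12\big)=\frac n2\sum_{v\in B}\mu_v=\frac n4\sum_v|\mu_v|.$$

No estimator gains more than $(1-\rho)n(n-1)/4$, so

$$\sum_v|\mu_v|\le(n-1)(1-\rho).\tag{17}$$

It remains to show that this sum is large unless $P$ is nearly an antichain. Let $\xi$ be uniform on $[-1,1]$ and independent of $\sigma$, and put

$$Z_v=\frac{2\sigma(v)-n-1+\xi}{n}.$$

This variable has mean $\mu_v$ and, by result 3, a unimodal density on $[-1,1]$. The average of these densities over $v$ is uniform, so $\sum_v\mathbb EZ_v^2=n/3$.

A unimodal density with mode $c$ is a mixture of uniform densities on intervals $[x,y]$ containing $c$. For $Z$ uniform on such an interval,

$$\mathbb EZ^2-\tfrac{2c}3\,\mathbb EZ=\tfrac13\big(x^2+xy+y^2-c(x+y)\big).$$

The right side is convex on $[-1,c]\times[c,1]$. It equals $1/3$ at three corners and $c^2/3$ at the fourth, so it never exceeds $1/3$. It follows that

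$$\delta_v:=\tfrac13+\tfrac23|\mu_v|-\mathbb EZ_v^2\ge0,\qquad\sum_v\delta_v=\tfrac23\sum_v|\mu_v|.\tag{18}$$

Suppose that $u\prec v$. Then $\sigma(u)\le\sigma^-(v)$, so (10) gives $\mathbb EW_v+1\le n(\mu_v-\mu_u)$. By Theorem 2,

$$\operatorname{Var}Z_v=\frac{4\operatorname{Var}\sigma(v)+1/3}{n^2}\le\frac{\mathbb EW_v+1}{n}\le|\mu_u|+|\mu_v|.$$

Using $\mu_v^2\le|\mu_v|$, we obtain

$$\delta_v\ge\tfrac13-\tfrac43\big(|\mu_u|+|\mu_v|\big).\tag{19}$$

Take a maximal family of disjoint comparable pairs, and let $\nu$ be its size. Summing (19) over the family and using (18) gives $\nu\le6\sum_v|\mu_v|$. The nodes outside the family form an antichain, so $n-w\le2\nu$. With $\omega=(w-1)/(n-1)$, inequality (17) now yields

$$1-\omega\le12(1-\rho).\tag{20}$$

Lemma 1(c) implies

$$\omega^2\le\lambda\le2\omega.\tag{21}$$

Hence $1-\lambda\le2(1-\omega)\le24(1-\rho)$, as required.

*d) The equivalences:* Inequality (1) gives $\lambda/2\le\rho\le4\sqrt\lambda$. Together with (2), (20) and (21), averaged over $P$, this proves (3). □

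### D. Proof of Theorem 3

Let $X$ be the indicator vector of $I_k$. Put $K_{uv}=1$ if $u$ and $v$ are equal or comparable, and $K_{uv}=0$ otherwise. We first show that

$$\sum_{u,v}K_{uv}\operatorname{Cov}(X_u,X_v)\le k.\tag{22}$$

The covariance matrix of $X$ is the sum, over $0\le j<k$, of the expected conditional covariance matrices of $\mathbb E[X\mid\mathcal F_{j+1}]$ given $\mathcal F_j$. Fix $j$ and apply (11) to $Q=P\setminus I_j$ with $t=k-j$. If the next arrival is $y$, then

$$\mathbb E[X\mid\mathcal F_{j+1}]=\mathbb E[\mathbf 1_{I_{k-1}}\mid\mathcal F_j]+q_y,$$

where the probability vector $q_y$ is the law of the single extra element in (11). Let $\bar q$ be the mean of $q_y$ given $\mathcal F_j$. Conditionally on $\mathcal F_j$, step $j$ contributes

$$\mathbb E[q_y^{\mathsf T}Kq_y\mid\mathcal F_j]-\bar q^{\mathsf T}K\bar q$$

to the left side of (22). This is at most one, because the entries of $K$ lie in $[0,1]$. Summing over $j$ proves (22).

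Let $S=I_k\setminus I_k(\hat\sigma)$. If $u\preceq v$, then $X_v\le X_u$. Also, both nodes lie in $S$ exactly when $v\in I_k$ and $u\notin I_k(\hat\sigma)$. By independence,

$$\mathbb P[u,v\in S]=\mathbb EX_v\,(1-\mathbb EX_u)=\operatorname{Cov}(X_u,X_v).$$

Thus (22) says that $\mathbb E\sum_{u,v\in S}K_{uv}\le k$. By Dilworth's theorem, $S$ can be partitioned into at most $w_k$ chains, so $\sum_{u,v\in S}K_{uv}\ge|S|^2/w_k$. Cauchy-Schwarz now gives

$$(\mathbb E|S|)^2\le\mathbb E\big[|S|^2/w_k\big]\,\mathbb Ew_k\le k\,\mathbb Ew_k,$$

which is (5). Applying (5) at each $t\le k$, with $w_t\le w_k$, gives the upper bound in (6).

For the lower bound, fix a permutation $s$. We have

$$d_k(\sigma,s)\ge\sum_{v\in I_k}\big|\sigma(v)-\min\{s(v),k+1\}\big|.$$

Given the set $I_k$, the restriction of $\sigma$ is a uniform linear extension of $I_k$. By Lemma 1 for that poset, the conditional mean of the right side is at least $w_k(w_k-1)/4$. □

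### E. Proof of Theorem 4

Fix a snapshot and a permutation $s$. Let $\mathsf U$ be the uniform law on linear extensions of $P$, let $\mathsf V$ be the posterior, and put $f(\cdot)=\tau(\cdot,s)$.

Under $\mathsf U$, reveal the arrivals one at a time. Suppose that $N$ nodes remain, and consider two possible next arrivals. By Lemma 2, both conditioned continuations can be coupled with the same unconditioned one. Their prefixes of each length then have symmetric difference of size at most two, and their final prefixes agree. By (9), their Kendall distance is at most $2(N-1)$.

The corresponding martingale increment of $f$ therefore lies in an interval of length $2(N-1)$. Hoeffding's lemma gives, for every real $\theta$,

$$\log\mathbb E_{\mathsf U}e^{\theta(f-\mathbb E_{\mathsf U}f)}\le\frac{\theta^2}2\sum_{N=1}^n(N-1)^2\le\frac{\theta^2n^3}6.$$

By the variational formula for relative entropy,

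$$\theta\,(\mathbb E_{\mathsf V}f-\mathbb E_{\mathsf U}f)\le\mathrm{KL}(\mathsf V\|\mathsf U)+\theta^2n^3/6.$$

Optimizing over $\theta$ gives $|\mathbb E_{\mathsf V}f-\mathbb E_{\mathsf U}f|\le\sqrt{2n^3\,\mathrm{KL}(\mathsf V\|\mathsf U)/3}$. This bound is uniform in $s$, so it also bounds the difference of the two minima over $s$. Since $\mathbb E\,\mathrm{KL}(\mathsf V\|\mathsf U)=D$, averaging over the snapshot proves (7).

If $D=o(n)$, then $R_*=\mathbb E\,r(P)+o(n^2)$. The inequalities of Section III-C hold for each poset, and they give the two equivalences. □

### F. Proofs of the applications

*a) Corollary 1:* The loops identify node 1. Delete them and direct each remaining edge toward its older endpoint. This orientation is acyclic, with out-degree zero at node 1 and $m$ elsewhere. No other orientation has these out-degrees: the edges on which the two differed would have equal in-degree and out-degree at every node, and so would contain a directed cycle. Every feasible labeling is thus a linear extension of the ancestry order.

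Let $m_{vu}$ be the number of edges from $v$ to $u$, and let $c_v$ be the in-degree of $v$. After node $r$ has sent $i$ edges, the total weight of the older nodes is $T_{r,i}=a(r-1)+m(r-2)+i$. Each linear extension produces a graph of probability

$$\frac{\prod_{v\ne1}\big(m!/\prod_um_{vu}!\big)\ \prod_va(a+1)\cdots(a+c_v-1)}{\prod_{r=2}^n\prod_{i=0}^{m-1}T_{r,i}}.$$

This is positive and independent of the extension, so the model is order-invariant.

We have $(a+m)(r-2)\le T_{r,i}\le(a+m)(r-1)$. Hence, for $3\le j\le t$, node $j$ is a leaf at time $t$ with probability

$$\prod_{r=j+1}^t\prod_{i=0}^{m-1}\Big(1-\frac a{T_{r,i}}\Big)=(j/t)^{\kappa(1+O(1/j))}=(j/t)^\kappa+O(1/j),$$

with absolute implied constants. The last step uses $\sup_{0\le x\le1}|x^{1+\eta}-x|=O(|\eta|)$ for $|\eta|\le1/2$, and is trivial for bounded $j$. Summing over $j$ gives $\mathbb E\ell_t=t/(1+\kappa)+O(1+\log t)$, and the formula for $\lambda$ follows. Since $\frac12\min\{m,a\}\le\kappa\le\min\{m,a\}$, the conclusions follow from (3). □

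*b) Corollary 2:* Let $\gamma_t$ be the probability that node $t$ is an ancestor of node $t+1$. Let $h_n$ be the expected height of $G_n$, and let $L_k$ be the value of $L$ for $G_k$.

We use Schützenberger's promotion (see [21]). For $t=1,\dots,n-1$ in turn, exchange the nodes in positions $t$ and $t+1$ of a uniform linear extension if they are incomparable. Each step is an involution and so preserves uniformity. Thus step $t$ makes no exchange with probability $\gamma_t$. An exchange carries the same node forward, whereas a step with no exchange passes to a strictly larger node. These nodes form a chain, so

$$h_n\ge1+\sum_{t<n}\gamma_t.\tag{23}$$

In $G_k$, a node is at the top of its window exactly when it is last or is an ancestor of the next node. Therefore

$$k+\sum_{t<k}t\gamma_t=\sum_v\mathbb E\frac{\sigma^+(v)-1}{W_v}\ge\sum_v\mathbb E\frac{\sigma(v)}{W_v}\ge\frac{\big(\sum_{t\le k}\sqrt t\big)^2}{\sum_v\mathbb EW_v}\ge\frac{4k^3}{9(2L_k+k)},$$

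by Cauchy-Schwarz and Lemma 1(a). Divide by $k^2$ and sum over $k\le n$. Using $\sum_{k>t}k^{-2}\le1/t$ and (23), we obtain

$$h_n+\log n\ge\frac49\sum_{k=1}^n\frac k{2L_k+k}.$$

If $L_k=o(k^2)$, the right side divided by $\log n$ tends to infinity, contrary to the hypothesis. So $\limsup_k L_k/k^2>0$, and (1) completes the proof. □

*c) Proposition 1:* In (a), each antichain contributes $\binom w2$ to $L$. It is ordered uniformly, so it contributes $\frac12\binom w2$ to the risk.

In (b), put $h=n/w$. Each chain occupies a uniform $h$-subset of $[n]$, so $\mathbb E[\sigma^+(v)-\sigma(v)]=(n+1)/(h+1)$. Hence $L=n(n-h)/(h+1)=\Theta(nw)$.

For a chain $C$ and $n/4\le t\le3n/4$, the variable $|I_t\cap C|$ is hypergeometric with variance $V\ge3h/32$. Such a variable is a sum of independent Bernoulli variables, so its fourth central moment is at most $3V^2+V=O(V^2)$. By Hölder's inequality, its mean distance from its mean, and hence from any fixed number, is $\Omega(\sqrt h)$. Summing over $C$ and $t$ gives

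$$\mathbb E\,d_n(\sigma,s)=\Omega(nw\sqrt h)=\Omega(n\sqrt{nw})$$

for every $s$. The claim follows from (9) and (1). □

## IV. Future directions

Theorem 1 decides recoverability for order-invariant models, but Proposition 1 shows that leaf counts alone cannot determine the order of the risk within the range (1). It would be useful to find a second structural quantity that does. When the defect is of order $n$, small width no longer guarantees recovery, and a criterion would have to involve the attachment rule as well as the forced order. Finally, the best constant in the Aires-Kahn inequality lies between 4 and 8 and remains to be determined.

## References

[1] A. Magner, A. Grama, J. Sreedharan, and W. Szpankowski, "Recovery of vertex orderings in dynamic graphs," in *Proc. IEEE ISIT*, 2017.

[2] J. K. Sreedharan, A. Magner, A. Grama, and W. Szpankowski, "Inferring temporal information from a snapshot of a dynamic network," *Scientific Reports*, vol. 9, 2019.

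[3] T. Łuczak, A. Magner, and W. Szpankowski, "Asymmetry and structural information in preferential attachment graphs," arXiv:1607.04102.

[4] J.-G. Young, G. St-Onge, E. Laurence, C. Murphy, L. Hébert-Dufresne, and P. Desrosiers, "Phase transition in the recoverability of network history," *Physical Review X*, vol. 9, 041056, 2019.

[5] H. Crane and M. Xu, "Inference on the history of a randomly growing tree," arXiv:2005.08794.

[6] S. Briend, C. Giraud, G. Lugosi, and D. Sulem, "Estimating the history of a random recursive tree," *Bernoulli*, 2025.

[7] J. Bäumler, S. Briend, and J. Jorritsma, "History estimation in random recursive trees: Pointwise approach via iterated Jordan centralities," arXiv:2606.24465.

[8] G. Brightwell and M. Luczak, "Order-invariant measures on causal sets," arXiv:0901.0240.

[9] D. P. Rideout and R. D. Sorkin, "Classical sequential growth dynamics for causal sets," *Physical Review D*, vol. 61, 024002, 2000.

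[10] M. Aires and J. Kahn, "Balancing extensions in posets of large width," arXiv:2509.11549.

[11] M. Aires, "Proof of the Kahn Saks conjecture," arXiv:2609.30895.

[12] J. T. Virtanen, "An inclusion coupling of prefix laws and the Chan-Pak rank inequality for all finite posets," arXiv:2610.25227.

[13] R. Pemantle and Y. Peres, "Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures," *Combinatorics, Probability and Computing*, vol. 23, 2014.

[14] D. Aldous, "Weak concentration for first passage percolation times, graph coverage times, and general increasing set-valued processes," *ALEA*, vol. 13, 2016.

[15] M. Huber, "Fast perfect sampling from linear extensions," *Discrete Mathematics*, vol. 306, 2006.

[16] P. C. Fishburn, "A correlational inequality for linear extensions of a poset," *Order*, vol. 1, 1984.

[17] S. H. Chan and I. Pak, "Correlation inequalities for linear extensions," arXiv:2211.16637.

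[18] P. Edelman, T. Hibi, and R. P. Stanley, "A recurrence for linear extensions," *Order*, vol. 6, 1989.

[19] R. P. Stanley, "Two combinatorial applications of the Aleksandrov-Fenchel inequalities," *Journal of Combinatorial Theory, Series A*, vol. 31, pp. 56–65, 1981.

[20] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *Journal of the Royal Statistical Society, Series B*, vol. 39, 1977.

[21] R. P. Stanley, "Promotion and evacuation," *Electronic Journal of Combinatorics*, vol. 16, no. 2, 2009.
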